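# Square Systems for Pareto Sets: Finding the Dimensions of Singular Continuation via Vector Fields on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular continuation approximates the Pareto critical set of $m$ objectives in $n$ variables by interpolating $n-m+1$ functions of the Jacobian on a triangulation. We determine when these functions can be chosen so that the method converges quadratically. For generic regular problems this is possible exactly when $n=m$ or $m\le\rho(n-m)$, where $\rho$ is the Radon–Hurwitz number. For all regular problems it is possible exactly when $n=m$, or $m=2$ and $n\in\{4,8\}$. In the remaining dimensions a convergent scheme is at best of first order. We also find how many Lagrange multipliers can be eliminated, and the dimensions in which even equations designed for a single problem can fail.

## 1. Introduction

### 1.1. Multiobjective optimization and Pareto criticality

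When several smooth functions $u_1,\dots,u_m$ of $n$ variables are to be maximized together, the solutions are the points where no objective can be improved without worsening another. Following Smale [22, 23], one looks for them in the set defined by the first order condition.

**Definition 1.1.** Let $W\subset\mathbb R^n$ be a closed cube, and let $n\ge m\ge2$. A *problem* is a smooth map $u:W\to\mathbb R^m$. Its *Pareto critical set* is
$$\theta=\{x\in W:\ 0\in\operatorname{conv}(\nabla u_1(x),\dots,\nabla u_m(x))\}.$$

Under a transversality condition, $\theta$ is a manifold with corners. Its dimension and codimension are
$$k=m-1,\qquad r=n-m+1.$$
Its structure is studied in [10, 12, 17].

### 1.2. The necessity for square systems

Simplicial methods approximate a manifold of codimension $r$ by interpolating $r$ defining functions linearly [3, 4, 5]. The system has to be *square*, with as many equations as the codimension, since an overdetermined system generally loses its solutions under interpolation.

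The usual square system for $\theta$ keeps the $m-1$ Lagrange multipliers as unknowns [13, 18]. This is expensive when the space of unknowns has to be triangulated. Lovison's *singular continuation* [16] dispenses with the multipliers and interpolates $r$ maximal minors of $Du$, for instance those on consecutive columns. Lovison proves quadratic precision on a simplex where the selected minors define the singular set transversally.

Such a selection always exists locally, but a fixed selection has other zeros as well (Example 4.1). We therefore ask:

> Are there $n-m+1$ functions of the Jacobian, minors or not, for which singular continuation converges quadratically on the whole domain?

We have not found this question in the literature. The minimal systems of [11] and [12, §2.4] are local, and the convergence theorems of [3, 5] take the defining functions as given. Over $\mathbb C$, the rank-deficient matrices need $m(n-m)+1$ polynomial equations [6]. That bound does not apply to real equations, and it says nothing about generic problems.

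### 1.3. Singular continuation and vector fields on spheres

The answer depends on the arithmetic of $n-m$. For $q=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, let $\rho(q)=8a+2^b$. If $n=m$, the determinant always works. For $n>m$ we prove the following.

1. Quadratic convergence on generic regular problems can be achieved if and only if $m\le\rho(n-m)$ (Theorem 3.3).
2. Quadratic convergence on all regular problems can be achieved if and only if $(m,n)$ is $(2,4)$ or $(2,8)$ (Theorem 3.8).
3. A square system valid at all Pareto critical Jacobians of rank $m-1$ needs $m-1$ auxiliary unknowns. The exceptions are $n=4,8$, where exactly one can be saved (Theorem 5.1).
4. Suppose the equations may be designed for the individual problem. Then quadratic precision is always possible if and only if $n\ge2m-2$ or $(m,n)$ is $(5,7)$ or $(9,15)$ (Theorem 5.2).

It is well known that a regular level set has trivial normal bundle. Our lower bounds on convergence do not assume that the equations are regular. They recover a topological degree from the Hausdorff error alone, and they also cover discontinuous rules, such as choosing the minors at each node by pivoting.

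The topological theorems we use are classical and are listed in §2.2. Statement 3 amounts to computing the stabilization depth of the canonical bundle over every real Stiefel manifold. Bundles of arbitrary depth over complex Stiefel manifolds appear in [21].

## 2. The global analysis framework

### 2.1. The structure of Pareto critical Jacobians

Let $J$ be an $m\times n$ matrix with rows $g_1,\dots,g_m$, and let $A$ be the $k\times n$ matrix with rows $a_j=g_j-g_m$. Denote by $\mathcal A$ the open set of matrices $J$ for which $A$ has rank $k$. For $J\in\mathcal A$, let
$$y=\sum_j\lambda_jg_j,\qquad \sum_j\lambda_j=1,$$
be the point of the affine hull of the rows nearest to the origin. When $\lambda\ge0$, this is the common ascent direction of [8].

The map $J\mapsto(A,\lambda,y)$ is a diffeomorphism onto the set of triples with $\operatorname{rank}A=k$, $\sum\lambda_j=1$ and $y\in\ker A$. The Pareto critical matrices of rank $k$ form the set
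$$\mathcal P=\{J\in\mathcal A:\ y=0,\ \lambda\ge0\}.$$
Its subset $\mathcal P^\circ$, where $\lambda>0$, is a connected manifold of codimension $r$.

Let $V_l=V_l(\mathbb R^n)$ be the Stiefel manifold of orthonormal $l$-frames. The Gram–Schmidt process takes $A$ to a frame $\bar A\in V_k$ with the same kernel. These kernels form an oriented vector bundle $E\to V_k$ of rank $r$, whose unit sphere bundle is $V_m$.

For a problem $u$, we write $y$ and $\lambda$ also for $y\circ Du$ and $\lambda\circ Du$. We write $\eta\in\mathbb R^r$ for the components of $y$ in a local orthonormal frame of $E$.

**Definition 2.1.** A problem is *regular* if $\theta\subset\operatorname{int}W$, $Du(\theta)\subset\mathcal P$, and at each $x\in\theta$ the components of $\eta$ and the multipliers vanishing at $x$ have independent differentials. We allow $\theta=\emptyset$. The set of regular problems is denoted by $\mathcal R$.

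The independence condition says that $(x,\lambda')\mapsto\sum\lambda'_j\nabla u_j(x)$ is a submersion at its zeros when $\lambda'$ is restricted to any open face of the standard simplex. In particular, it does not depend on coordinates. The set $\mathcal R$ is $C^2$-open. If $n>2m-4$, Thom's transversality theorem makes it dense among problems with $\theta\subset\operatorname{int}W$.

Near each point of $\theta$ we can complete $\eta$ to *adapted coordinates* $(\eta,\tau)\in\mathbb R^r\times\mathbb R^k$, with the vanishing multipliers among the $\tau_i$. Thus $\theta$ is a compact $k$-manifold with corners, and its normal bundle is isomorphic to $\ker Du=\bar A^*E$.

### 2.2. Results from topology

Call a bundle of rank $r$ *spherically trivial* if its unit sphere bundle admits a map to $S^{r-1}$ of degree $\pm1$ on the fibers.

**(T1)** [15, 24] Let $p=n-l\ge1$. The manifold $V_l$ is a $(p-1)$-connected CW complex. It contains $\mathbb{RP}^{n-1}/\mathbb{RP}^{p-1}$ as a subcomplex, and its other cells have dimension at least $2p+1$. The bottom sphere $S^p$ is a fiber of $V_l\to V_{l-1}$. In particular, $E$ restricts to $TS^r$ on the bottom sphere of $V_k$.

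**(T2)** [24] There are nonzero classes $\xi_j\in H^j(V_l;\mathbb Z/2)$, $n-l\le j<n$, compatible with the projections, such that $Sq^i\xi_j=\binom ji\xi_{i+j}$ for $i+j<n$. The class $\xi_{n-l}$ is nonzero on the bottom sphere. On $V_{n-1}=SO(n)$, the class $\xi_j$ is the restriction from $SO$ of the cohomology suspension of $w_{j+1}$. The inclusion $\iota:\mathbb{RP}^{n-1}\to SO(n)$ satisfies $\iota^*\xi_j\ne0$.

**(T3)** If $m\le\rho(q)$, there is a bilinear product $\mathbb R^m\times\mathbb R^q\to\mathbb R^q$ with $|v\cdot w|=|v||w|$ (Hurwitz, Radon). No map $\mathbb{RP}^{q+\rho(q)}/\mathbb{RP}^{q-1}\to S^q$ has degree $\pm1$ on the bottom sphere [2, Theorem 1.2].

**(T4)** [1, 19, 20] The bundle $TS^r$ is trivial for $r=1,3,7$, and is not spherically trivial otherwise. Its Thom space is $S^r\cup e^{2r}$, with the cell attached by the Whitehead square $[\mathrm{id},\mathrm{id}]$ up to sign. The Whitehead square and the class of $TS^r$ in $\pi_rBSO(r)$ have the same order: infinite for even $r$, one for $r=1,3,7$, and two otherwise.

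**(T5)** If $d\ge2$ and $d\not\equiv3\pmod4$, then $[\mathbb{RP}^d,SO]=\widetilde{KO}{}^{-1}(\mathbb{RP}^d)=\mathbb Z/2$ [9]. A bundle over $S^n$ with $w_n\neq0$ exists only for $n=1,2,4,8$ [19].

**(T6)** (Holonomic approximation [7, Theorem 3.1.1].) Let $\Delta\subset\mathbb R^n$ be a simplex of dimension less than $n$, and let $\gamma$ be a continuous map from a neighborhood of $\Delta$ to $\mathbb R^{m\times n}$. For each $\varepsilon>0$ there are a diffeomorphism $h$ of $\mathbb R^n$ with $|h-\mathrm{id}|<\varepsilon$ and a smooth map $v$ with $|Dv-\gamma|<\varepsilon$ near $h(\Delta)$.

## 3. Numerical schemes without multipliers

### 3.1. First order search algorithm

A *scheme* consists of an open neighborhood $\mathcal U$ of $\mathcal P$ in $\mathcal A$ and an arbitrary function $\omega:\mathcal U\to\mathbb R^r$. The set $\mathcal U$ acts as a residual test and may be as thin as desired. A *mesh of size* $\delta$ is a locally finite triangulation of $\mathbb R^n$ by simplexes of diameter at most $\delta$.

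> **Algorithm 1.** *Singular continuation with the scheme $(\mathcal U,\omega)$.*
>
> 1. Call an $n$-simplex of the mesh *active* if it lies in $W$ and $Du\in\mathcal U$ at all its vertices.
> 2. On the active simplexes, form the linear interpolants $\widehat\omega$ of $\omega\circ Du$ and $\widehat\lambda$ of $\lambda$.
> 3. Return $\widehat\theta=\{\widehat\omega=0,\ \widehat\lambda\ge0\}$.

In [16], $\omega$ is a selection of minors and the multipliers are estimated at the vertices of $\{\widehat\omega=0\}$. That difference does not affect our lower bounds, which use only that the sign test is passed near $\mathcal P^\circ$.

Let $\operatorname{err}_u(\delta)$ be the supremum of the Hausdorff distance $d_{\mathcal H}(\theta,\widehat\theta)$ over meshes of size $\delta$. The distance is $0$ if both sets are empty and $\infty$ if only one is. The scheme *converges on* $u$ if $\operatorname{err}_u(\delta)\to0$.

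Our lower bounds do not rely on badly shaped meshes. They use only *grids*, that is, scaled translates of the Freudenthal–Kuhn triangulation. Fix $\kappa=\kappa(n)\in(0,1)$ such that every $n$-simplex of a grid of diameter $\delta$ contains a ball of radius $\kappa\delta$, and put
$$c=\kappa/12.$$
A grid is *centered at* $x_0$ if one of its simplexes contains $B(x_0,\kappa\delta)$.

### 3.2. Analysis of simplexes

Let $\sigma(J)$ be the $k$th singular value of $A$, and let $d(J)$ be the distance from $0$ to the convex hull of the rows of $J$. All our constructions use
$$\mathcal U_0=\{J:\ d(J)<\sigma(J)\}.$$
For $u\in\mathcal R$, put $K_u=\{x\in W:d(Du(x))\le\sigma(Du(x))\}$. This set is compact. Also $Du(K_u)\subset\mathcal A$, because $d=\sigma=0$ would give a Pareto critical Jacobian outside $\mathcal P$.

The first lemma is a version of the standard estimate of [3, 16].

**Lemma 3.1.** *Let $u\in\mathcal R$, let $\omega:\mathcal A\to\mathbb R^r$ be continuous, and put $\varphi=\omega\circ Du$. Assume that $\varphi\ne0$ at the points of $K_u$ where $y\ne0$. Near each point of $\theta$, assume that $|\varphi|\ge a|\eta|$ for some $a>0$, and that $\varphi$ has nonzero degree on small spheres $\{|\eta|=\mathrm{const},\ \tau=\mathrm{const}\}$.*

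*Then the scheme $(\mathcal U_0,\omega)$ has error $O(\delta)$ if $\varphi$ is Lipschitz near $\theta$, and $O(\delta^2)$ if $\varphi$ is smooth near $\theta$.*

*Proof.* A limit of points of $\widehat\theta$, as $\delta\to0$, lies in $K_u$ and satisfies $\varphi=0$ and $\lambda\ge0$. It therefore lies in $\theta$. So we may work in finitely many adapted charts, in which all simplexes are active for small $\delta$.

Let $\varepsilon$ bound the interpolation errors of $\varphi$ and $\lambda$ there. We may take $\varepsilon=C\delta$ in the first case and $\varepsilon=C\delta^2$ in the second. A point of $\widehat\theta$ has $|\eta|\le\varepsilon/a$ and $\lambda_j\ge-\varepsilon$, so it is within $O(\varepsilon)$ of $\theta$.

Conversely, take a point of $\theta$, and increase by $2\varepsilon$ each coordinate $\tau_i$ that is a multiplier. With this value of $\tau$, consider the disk $|\eta|\le2\varepsilon/a$. On the disk $\widehat\lambda>0$, and on its boundary $|\widehat\omega-\varphi|<|\varphi|$. Hence $\widehat\omega$ has nonzero degree on the boundary and vanishes in the disk. ∎

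The second lemma shows that an error below $c\delta$ forces degree $\pm1$.

**Lemma 3.2.** *Let $u\in\mathcal R$ and $x_0\in\theta$, with $\lambda(x_0)>0$. The following holds for all small $\delta$. Let $\ell:\mathbb R^n\to\mathbb R^r$ be affine. Suppose that $\ell$ has a zero within $c\delta$ of $x_0$, and that all its zeros in $B(x_0,\kappa\delta)$ are within $c\delta$ of $\theta$. Then $\ell$ has degree $\pm1$ on the sphere of radius $6c\delta$ about $x_0$ in the normal space of $\theta$.*

*Proof.* Take $x_0=0$, and put $T=T_0\theta$ and $\Lambda=\ell^{-1}(0)$. For small $\delta$, the set $\Lambda\cap B(0,\kappa\delta)$ is within $2c\delta$ of $T$. Choose $z\in\Lambda$ with $|z|\le c\delta$.

If $v$ is a unit vector parallel to $\Lambda$, then $z+6c\delta v$ belongs to $\Lambda\cap B(0,\kappa\delta)$. So the component of $v$ normal to $T$ has length at most $1/2$, and its tangential component has length at least $1/2$.

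Since $\dim\Lambda\ge k$, the projection $\Lambda\to T$ is bijective. Thus $\Lambda$ meets $T^\perp$ in exactly one point, whose norm is at most $3c\delta$. The restriction of $\ell$ to $T^\perp$ is therefore invertible, with its zero inside the given sphere. ∎

### 3.3. Convergence analysis for generic problems

**Theorem 3.3.** *Let $n>m$.*

*(a) If $m\le\rho(n-m)$, there are a scheme with continuous $\omega$ and a set $\mathcal G\subset\mathcal R$, which is $C^1$-open and $C^\infty$-dense in $\mathcal R$, such that $\operatorname{err}_u(\delta)=O(\delta^2)$ for all $u\in\mathcal G$.*

*(b) Let $m>\rho(n-m)$, and suppose that a scheme converges on a $C^1$-dense set $\mathcal G\subset\mathcal R$. Assume either that $\omega$ is continuous or that $\mathcal G$ is $C^1$-open in $\mathcal R$. Then $\operatorname{err}_u(\delta)>c\delta$ for every $u\in\mathcal G$ with $\theta\ne\emptyset$ and all small $\delta$.*

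Throughout this subsection, $q=n-m=r-1$ and
$$Q=\mathbb{RP}^{n-1}/\mathbb{RP}^{q-1}\subset V_m.$$
The bottom sphere $S^q\subset Q$ is the unit sphere of one fiber of $E$. We identify that fiber with $\mathbb R^r$.

*Proof of (a).* Since $m\le\rho(q)\le q$, we have $2q\ge n$. The product in (T3) defines a map
$$Q\to\mathbb R^q\cup\{\infty\},\qquad [v:w]\mapsto\frac{v\cdot w}{|v|^2}\quad(v\in\mathbb R^m,\ w\in\mathbb R^q).$$
It is a homeomorphism on the bottom sphere, so it yields a retraction $Q\to S^q$.

We use the following standard fact twice. Let $Y$ be a subcomplex of a smoothly triangulated manifold, containing its $d$-skeleton. The simplexes of the barycentric subdivision that miss $Y$ form a closed set of codimension at least $d+1$, whose complement deformation retracts onto $Y$.

First apply this to the $(r-1)$-skeleton of $V_k$. We obtain a closed set $B_0$ of codimension at least $r$. By (T1), the inclusion of $U=V_k\setminus B_0$ in $V_k$ is null-homotopic. Lifting a null-homotopy gives an isometric trivialization $\Phi:E|_U\to\mathbb R^r$ whose restriction to unit vectors is homotopic in $V_m$ to the inclusion.

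Next let $M$ be $E$ with its zero section removed. The set
$$Y_0=\{(\bar A,y)\in M:\ |y|\le\operatorname{dist}(\bar A,B_0)\}$$
is closed in $M$ and lies over $U$. Triangulate $M$ finely enough that $Y_0$ is contained in a subcomplex $Y$ lying over $U$.

On $Y$, the map $\Phi/|\Phi|$ is homotopic in $V_m$ to the normalization map $M\to V_m$. By (T1) and $2q\ge n$, the pair $(V_m,Q)$ is $n$-connected. So $\Phi/|\Phi|$ extends to a map $Y\cup M^{(n)}\to Q$. Compose with the retraction $Q\to S^q$ and apply the standard fact again. The result is a map
$$f:M\setminus B_1\to S^q,\qquad f=\Phi/|\Phi|\ \text{ on }Y,$$
where $B_1$ is closed in $M$, misses $Y$, and has codimension greater than $n$.

Regard $B_0$ as a subset of the zero section. Its codimension in $E$ is then at least $2r>n$. The set $B=B_0\cup B_1$ is closed in $E$, because $B_1$ misses $Y_0$. Choose a smooth function $\beta\ge0$ on $E$ vanishing exactly on $B$, and put
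$$\omega=\beta\,|y|\,f,$$
extended by zero. This map is continuous and vanishes only on $B$ and on the zero section. Near the zero section over $U$, it equals $\beta\,\Phi(y)$.

Pull $\omega$ and $B$ back to $\mathcal A$ by the submersion $J\mapsto(\bar A,y)$. Let $\mathcal G$ consist of the regular problems for which $Du(K_u)$ misses $B$. Equivalently, $Du(W)$ misses the closed set $\{d\le\sigma\}\setminus(\mathcal A\setminus B)$, so $\mathcal G$ is $C^1$-open in $\mathcal R$. Since $B$ is a countable union of submanifolds of codimension greater than $n$, Thom's theorem makes $\mathcal G$ dense. Lemma 3.1 gives quadratic convergence on $\mathcal G$. ∎

For part (b), fix a scheme and define
$$\Omega=\{J\in\mathcal U:\ \lambda>0,\ y\ne0\},$$
$$Z=\{J\in\Omega:\ 0\in\operatorname{conv}\omega(O)\text{ for every neighborhood }O\subset\Omega\text{ of }J\}.$$
The open set $\Omega$ contains no Pareto critical matrix. Its relatively closed subset $Z$ consists of the Jacobians near which interpolation can create a false zero.

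In the next four lemmas, $n>m$ is arbitrary, and the scheme and $\mathcal G$ satisfy the remaining hypotheses of (b).

**Lemma 3.4.** *If $u\in\mathcal G$, then $Du(\operatorname{int}W)$ misses $Z$.*

*Proof.* Suppose that $Du(x_0)=J\in Z$ at an interior point. Then $x_0\notin\theta$. If $\omega$ is continuous, then $\omega(J)=0$. Every fine grid with a node at $x_0$ gives $x_0\in\widehat\theta$, contradicting convergence.

Suppose instead that $\mathcal G$ is $C^1$-open. Using a cutoff at a small scale, replace $u$ near $x_0$ by its first order Taylor polynomial. This change is $C^1$-small and gives a map $u'$ with $Du'=J$ on a ball about $x_0$.

In that ball choose disjoint balls $O_i$, $i\ge1$, shrinking to $x_0$. Inside $O_i$ choose a grid simplex $\Delta_i$ with vertices $P_{i0},\dots,P_{in}$. Choose smooth functions $\chi_{il}$ supported in $O_i$, equal to $1$ near $P_{il}$ and to $0$ near the other vertices.

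Since $J\in Z$ and $r\le n$, Carathéodory's theorem gives matrices $J_{i0},\dots,J_{in}\in\Omega$, arbitrarily close to $J$, with $0\in\operatorname{conv}_l\,\omega(J_{il})$. Take them so close that
$$v_i(x)=\sum_l\chi_{il}(x)\,(J_{il}-J)(x-P_{il})$$
has $C^i$ norm at most $2^{-i}\varepsilon$.

The map $u''=u'+\sum_iv_i$ is smooth, and we can make it arbitrarily $C^1$-close to $u$. It differs from $u$ only on a small ball where $Du''\in\Omega$. So it is regular, has the same critical set, and belongs to $\mathcal G$. But $Du''(P_{il})=J_{il}$. Hence $\Delta_i$ is active and contains a point of $\widehat\theta$ for the $i$th grid, contradicting convergence on $u''$. ∎

**Lemma 3.5.** *Every continuous map $\gamma$ from a compact polyhedron of dimension less than $n$ into $\Omega$ is a uniform limit of maps into $\Omega\setminus Z$.*

*Proof.* A small change on one simplex extends to a small change on the polyhedron, and missing $Z$ on a compact set is an open condition. It therefore suffices to treat one simplex $\Delta$.

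Place $\Delta$ in $\operatorname{int}W$, extend $\gamma$ to a neighborhood, and take $h$ and $v$ from (T6) with $\varepsilon$ small. For a thin convex open neighborhood $O$ of $\Delta$, we have $Dv\in\Omega$ on $h(O)$. Choose a smooth embedding $\psi:\mathbb R^n\to h(O)$ that is the identity near $h(\Delta)$.

The problem $v\circ\psi$ has no Pareto critical point, so it is regular. Approximate it in $C^1$ by some $u\in\mathcal G$. Then $Du\circ h|_\Delta$ approximates $\gamma$, and it misses $Z$ by Lemma 3.4. ∎

**Lemma 3.6.** *There is a continuous map $\bar\omega:\Omega\setminus Z\to\mathbb R^r\setminus\{0\}$ such that each point has a neighborhood $O$ with $0\notin\operatorname{conv}(\omega(O)\cup\bar\omega(O))$.*

*Proof.* Let $b(J)$ be the largest number in $(0,1]$ for which the open ball $B(J,b(J))$ lies in $\Omega$ and $0\notin\operatorname{conv}\omega(B(J,b(J)))$. The function $b$ is $1$-Lipschitz on $\Omega\setminus Z$. Take a partition of unity $(\chi_i)$ subordinate to a cover by balls $B(J_i,b(J_i)/4)$, and set $\bar\omega=\sum\chi_i\,\omega(J_i)$.

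If $\chi_i$ is nonzero somewhere on $O=B(J,b(J)/4)$, then
$$|J-J_i|<\tfrac14b(J)+\tfrac14b(J_i)\le\tfrac12b(J)+\tfrac14|J-J_i|.$$
So $|J-J_i|<b(J)$. Both $\omega(O)$ and $\bar\omega(O)$ therefore lie in $\operatorname{conv}\omega(B(J,b(J)))$. ∎

For small $\varepsilon>0$, embed $V_m$ in $\Omega$ by
$$J_\varepsilon(\bar A,e)=\big(\bar A,\ (\tfrac1m,\dots,\tfrac1m),\ \varepsilon e\big),$$
written in the coordinates $(A,\lambda,y)$.

**Lemma 3.7.** *Let $u\in\mathcal G$ have $\theta\ne\emptyset$, and suppose that $\operatorname{err}_u(\delta)\le c\delta$ for arbitrarily small $\delta$. Then there is a map $\gamma:S^q\to\Omega\setminus Z$, homotopic in $\Omega$ to $J_\varepsilon|_{S^q}$, such that $\bar\omega\circ\gamma$ has degree $\pm1$.*

*Proof.* Choose $x_0\in\theta$ with $\lambda(x_0)>0$, and a small normal disk $D$ centered at $x_0$. We may assume that $\operatorname{dist}(x,\theta)=|x-x_0|$ on $D$, and that $Du\in\mathcal U$ and $\lambda>0$ near $D$. Put $\gamma=Du|_{\partial D}$. By Lemma 3.4, this map misses $Z$.

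Since $\eta|_D$ is a local diffeomorphism at $x_0$, the map $\gamma$ is homotopic in $\Omega$ to a small fiber sphere over $Du(x_0)$. Slide this sphere along the connected manifold $\mathcal P^\circ$. This gives the required homotopy, for a suitable identification of $\partial D$ with $S^q$.

Now take a fine grid centered at $x_0$ with error at most $c\delta$. Near $D$, the set $\widehat\theta$ is the whole zero set of $\widehat\omega$. By Lemma 3.2, $\widehat\omega$ has degree $\pm1$ on the sphere of radius $6c\delta$ in $D$. It has no zeros in $D$ outside that sphere, so it has the same degree on $\partial D$.

By Lemma 3.6 and compactness, for small $\delta$ and every $x\in\partial D$ the segment from $\widehat\omega(x)$ to $\bar\omega(Du(x))$ misses $0$. The two maps therefore have the same degree. ∎

*Proof of Theorem 3.3(b).* Suppose that the conclusion fails, and take $\gamma$ from Lemma 3.7. Since $J_\varepsilon$ is defined on $Q$, the homotopy extension property extends $\gamma$ to a map $Q\to\Omega$.

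We have $\dim Q=n-1$, so Lemma 3.5 moves this map off $Z$. A sufficiently small move does not change the degree of $\bar\omega\circ\gamma$. Composing with $\bar\omega/|\bar\omega|$ gives a map $Q\to S^q$ of degree $\pm1$ on the bottom sphere.

But $m>\rho(q)$ means that $n-1\ge q+\rho(q)$. This contradicts (T3). ∎

*Remark.* Take $\mathcal G$ to be the set of all regular problems on which a continuous scheme converges. If $m>\rho(n-m)$ and the scheme has error $o(\delta)$ on one regular problem with $\theta\ne\emptyset$, it follows that the scheme fails to converge on a nonempty open set of regular problems.

### 3.4. Convergence analysis for all regular problems

**Theorem 3.8.**

*(a) If $n=m$, or if $(m,n)$ is $(2,4)$ or $(2,8)$, there is a scheme with polynomial $\omega$ and $\operatorname{err}_u(\delta)=O(\delta^2)$ for every $u\in\mathcal R$.*

*(b) In all other dimensions, any scheme that converges on all of $\mathcal R$ has $\operatorname{err}_u(\delta)>c\delta$ for every $u\in\mathcal R$ with $\theta\neq\emptyset$ and all small $\delta$.*

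*(c) If $n-m$ is even, there is a scheme with $\operatorname{err}_u(\delta)=O(\delta)$ for every $u\in\mathcal R$.*

*Proof.* (a) If $n=m$, take $\omega=\det J=\det(a_1,\dots,a_k,y)$.

If $m=2$ and $n=4$ or $8$, identify $\mathbb R^n$ with the quaternions or the octonions, write $g^*$ for the conjugate of $g$, and take
$$\omega=\operatorname{Im}(g_1^*g_2).$$
This expression is bilinear and alternating. Since $g_1=y+\lambda_2a_1$ and $g_2=y-\lambda_1a_1$, it equals $\operatorname{Im}(a_1^*y)$. That in turn equals $a_1^*y$, because $y\perp a_1$.

In each case $\omega$ is an invertible linear function of $y\in\ker A$, and Lemma 3.1 applies.

(b) The lemmas of §3.3 apply with $\mathcal G=\mathcal R$. For each $J\in\Omega$ the linear problem $x\mapsto Jx$ is regular, so $Z=\emptyset$ by Lemma 3.4. If the conclusion fails, Lemma 3.7 shows that $\bar\omega\circ J_\varepsilon$ normalizes to a map $V_m\to S^{r-1}$ of degree $\pm1$ on the fibers.

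Restrict this map over the bottom sphere of $V_k$. Since $r\ge2$, (T4) gives $r\in\{3,7\}$. Restricting it instead to $Q$, we get $m\le\rho(r-1)=2$ from (T3). So $(m,n)$ is $(2,4)$ or $(2,8)$.

(c) We may assume $q=n-m>0$. The vertical tangent bundle of $V_m\to V_k$ is the orthogonal complement of the $m$-frame. It is oriented, stably trivial and of even rank $q$. Its rational Euler class is nonzero on the fiber $S^q$. The square of this class is the top Pontryagin class, and so vanishes.

The rationalized sphere $S^q_{\mathbb Q}$ is the homotopy fiber of the squaring map $K(\mathbb Q,q)\to K(\mathbb Q,2q)$. It is also a mapping telescope of self-maps of $S^q$ [25]. The Euler class therefore lifts to $S^q_{\mathbb Q}$, and by compactness the lift lies in a finite stage of the telescope. After smoothing, we obtain $f:V_m\to S^q$ of nonzero degree on the fibers.

The map $\omega=|y|\,f(\bar A,y/|y|)$, extended by zero, is locally Lipschitz and satisfies $|\omega|=|y|$. Apply Lemma 3.1. ∎

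## 4. Applications

### 4.1. Two functions

Write $p_{ij}$ for the minor of $Du$ on columns $i$ and $j$.

**Example 4.1.** On $W=[-2,2]^3$ consider the strongly concave functions
$$u_1=-\tfrac12|x|^2+x_1+\tfrac12x_1x_2,\qquad u_2=-\tfrac12|x|^2-x_1-\tfrac12x_1x_2.$$
This problem is regular, and $\theta$ is the arc
$$\Big(\frac{4t}{4-t^2},\ \frac{2t^2}{4-t^2},\ 0\Big),\qquad |t|\le1.$$
The consecutive minors are $p_{12}=x_1^2-2x_2-x_2^2$ and $p_{23}=-x_1x_3$. Both also vanish on the $x_3$-axis, where their differentials are independent for $x_3\neq0$. On that axis $\lambda=(\frac12,\frac12)$.

Whatever $\mathcal U$ is chosen, Algorithm 1 with these minors returns a false branch, and this persists under small perturbations of $u$. Since $\rho(1)=1$, no other pair of equations gives generic quadratic convergence.

**Example 4.2.** In four variables the quaternionic equations are
$$p_{12}-p_{34}=0,\qquad p_{13}+p_{24}=0,\qquad p_{14}-p_{23}=0.$$
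By the Plücker relation, the squares of the left sides add up to $\sum_{i<j}p_{ij}^2$. So these three equations define exactly the singular set, and their interpolation gives quadratic convergence on every regular problem.

### 4.2. Higher number of functions

For small $m$, the condition of Theorem 3.3 reads as follows.

| Objectives | Generic quadratic convergence is possible exactly when |
|---|---|
| $m=2$ | $2$ divides $n-m$ |
| $m=3,4$ | $4$ divides $n-m$ |
| $5\le m\le8$ | $8$ divides $n-m$ |
| $m=9$ | $16$ divides $n-m$ |

With three objectives, for example, the admissible dimensions are $n=3,7,11,\dots$. Only $n=3$ admits a scheme that is quadratic on every regular problem.

## 5. Extended schemes

### 5.1. Auxiliary unknowns

One might hope to avoid the obstruction by keeping some of the multipliers. A *square system with $s$ auxiliary unknowns* consists of a smooth map $t:\mathcal P^\circ\to\mathbb R^s$ and a smooth submersion $F$, from a neighborhood of the graph of $t$ in $\mathcal A\times\mathbb R^s$ to $\mathbb R^{r+s}$, that vanishes on this graph. The unknowns need not be multipliers.

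**Theorem 5.1.** *The least number of auxiliary unknowns in a square system is*
$$\begin{cases}0&\text{if }n=m,\\ m-2&\text{if }n>m\text{ and }n\in\{4,8\},\\ m-1&\text{otherwise.}\end{cases}$$

*Proof.* The three values are attained, respectively, by
$$\det J,\qquad \operatorname{Im}\Big(a_1^*\Big(g_m+\sum_{j=2}^kt_ja_j\Big)\Big),\qquad g_m+\sum_{j=1}^kt_ja_j,$$
with $t_j=\lambda_j$ on the graph. For the second system, note that $v\mapsto\operatorname{Im}(a_1^*v)$ maps onto $\mathbb R^{n-1}$ and has kernel $\mathbb Ra_1$.

Now let $n>m$, and suppose that a square system has $l=k-s\ge1$. We must show that $l=1$ and $n\in\{4,8\}$.

The differential of $F$ trivializes the normal bundle of the graph. Hence $E\oplus\mathbb R^s$ is trivial over $V_k$. This bundle is the orthogonal complement of the first $l$ vectors of the frame. An oriented orthonormal trivialization therefore gives a map $V_k\to SO(n)$ that preserves those $l$ vectors. Consider the composite
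$$g:\mathbb{RP}^{n-1}\xrightarrow{\ \iota\ }SO(n)\longrightarrow V_k\longrightarrow SO(n).$$
Since $r\ge2$, the space $V_k$ is simply connected, and $g$ is trivial on $\pi_1$. On the other hand, $g$ and $\iota$ have the same projection to $V_l$. By (T2),
$$g^*\xi_j=\iota^*\xi_j\ne0\qquad(n-l\le j\le n-1).\tag{5.1}$$

Put $d=n-2$ if $4$ divides $n$, and $d=n-1$ otherwise. By (T5) there are just two homotopy classes of maps $\mathbb{RP}^d\to SO$. The nonzero class is that of $\iota$, which is nontrivial on $\pi_1$. So $g|_{\mathbb{RP}^d}$ is null-homotopic in $SO$.

By (5.1) this forces $n-l>d$. Hence $4$ divides $n$ and $l=1$. As a map into $SO$, $g$ now factors up to homotopy through $\mathbb{RP}^{n-1}/\mathbb{RP}^{n-2}=S^{n-1}$. By (5.1), the bundle over $S^n$ clutched by the resulting map has $w_n\ne0$. Then (T5) gives $n\in\{4,8\}$. ∎

### 5.2. Equations adapted to the problem

Finally, we drop the requirement that the equations be functions of the Jacobian. Assign arbitrary vectors of $\mathbb R^r$ to the nodes, let $\widehat\varphi$ be their interpolant, and put
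$$\widehat\theta=\{x:\ \widehat\varphi(x)=0,\ \widehat\lambda(x)\ge0,\ \operatorname{dist}(x,\theta)\le\delta\}.\tag{5.2}$$
The nodal values may depend on the whole problem and on the mesh. All false zeros farther than $\delta$ from $\theta$ are discarded.

**Theorem 5.2.**

*(a) Let $n=m$, or $n\ge2m-2$, or $(m,n)\in\{(5,7),(9,15)\}$. For every $u\in\mathcal R$ there is a smooth map $\varphi$, defined near $\theta$, whose nodal values give $d_{\mathcal H}(\theta,\widehat\theta)=O(\delta^2)$ in (5.2).*

*(b) In all other dimensions there is a nonempty $C^2$-open set of regular problems with the following property. For every small $\delta$, there is a grid of size $\delta$ on which every choice of nodal values gives $d_{\mathcal H}(\theta,\widehat\theta)>c\delta$.*

*Proof of (a).* It suffices to show that $N=\bar A^*E$ is trivial on each component $C$ of $\theta$. A frame then extends to a neighborhood, we take for $\varphi$ the components of $y$, and the estimates of Lemma 3.1 apply.

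Both $N$ and $C$ are orientable, which settles $r=1$. Let $r\ge2$. If $C$ has nonempty boundary, it has the homotopy type of a complex of dimension at most $k-1$.

Suppose first that $n\ge2m-2$, that is, $r\ge k$. By (T1), the map $\bar A:C\to V_k$ is null-homotopic, except possibly when $r=k$ and $C$ is closed. In that case it deforms to a map $C\to S^r$ of some degree $d$. By Hopf's theorem, $N$ is a pullback of $d\,[TS^r]\in\pi_rBSO(r)$.

We now use the classical argument for embedded spheres. The Pontryagin–Thom collapse of $C\subset\mathbb R^{2r}$ gives a map
$$S^{2r}\to\operatorname{Th}(N)\to\operatorname{Th}(TS^r)$$
of degree $\pm d$ on the top cell. Hence $d\,[\mathrm{id},\mathrm{id}]=0$. By (T4), $d\,[TS^r]=0$, so $N$ is trivial.

In the two remaining cases, $r\in\{3,7\}$ and $k=r+1$. The map $\bar A$ deforms into the $(r+1)$-skeleton $Y=S^r\cup_2e^{r+1}$ of $V_k$. The bundle $E$ is trivial on $S^r$, which settles components with boundary. It also shows that $E|_Y$ is pulled back from $Y/S^r=S^{r+1}$. If $C$ is closed, the composite $C\to Y\to S^{r+1}$ has degree zero, because $H_{r+1}(Y;\mathbb Z)=0$. It is therefore null-homotopic, and $N$ is trivial. ∎

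For (b) we have $2\le r<k$, with $k\ge r+2$ if $r\in\{3,7\}$. We first construct the obstructing bundle.

**Lemma 5.3.** *In these dimensions there are a closed connected manifold $S$ and bundles $\nu,N$ over $S$ such that:*

1. *$\nu$ is the normal bundle of an immersion $S\to\mathbb R^k$;*
2. *$\nu\oplus N$ is the normal bundle of an embedding $S\subset\mathbb R^n$;*
3. *$N$ has rank $r$ and is not spherically trivial.*

*Proof.* If $r\notin\{3,7\}$, take the standard sphere $S=S^r$, with $\nu=\mathbb R^{k-r}$ and $N=TS^r$. The sum is trivial because $k>r$, and (T4) gives property 3.

Let $r\in\{3,7\}$. Let $L$ be the Möbius line bundle over $S^1$, and let $S$ be the sphere bundle of $\mathbb R\oplus L^{\oplus r}\cong\mathbb R^r\oplus L$. Denote its vertical tangent bundle by $T'$, and put
$$\nu=L\oplus\mathbb R^{k-r-2},\qquad N=L\otimes T'.$$
We have $TS\cong T'\oplus\mathbb R\cong\mathbb R\oplus L^{\oplus r}$. So $TS\oplus\nu$ is trivial, and Hirsch's immersion theorem [14] gives property 1.

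Tensoring $T'\oplus\mathbb R\cong\mathbb R\oplus L^{\oplus r}$ with $L$ gives $N\oplus L\cong L\oplus\mathbb R^r$. Hence $\nu\oplus N\cong L\oplus\mathbb R^{k-2}$. An embedding of the Möbius band in $\mathbb R^3$ gives an embedding $S\subset\mathbb R^r\times\mathbb R^3\subset\mathbb R^n$ with exactly this normal bundle. This proves property 2.

Adding another copy of $L$ gives $N\oplus\mathbb R^2\cong\mathbb R^{r+2}$, and hence a classifying map $b:S\to V_2(\mathbb R^{r+2})$. On a fiber of $S\to S^1$, this map is $v\mapsto(v,e_{r+2})$ up to constant changes of frame. Thus $b^*\xi_r\neq0$.

The mod 2 cohomology of $S$ has one generator in each of the degrees $0,1,r,r+1$. Since $S$ is nonorientable, $Sq^1$ is nonzero in degree $r$. Therefore
$$b^*\xi_{r+1}=Sq^1b^*\xi_r\ne0.$$

The sphere bundle $S(N)$ maps to $V_3(\mathbb R^{r+2})$. Let $\zeta$ be the pullback of $\xi_{r-1}$. By the Leray–Hirsch theorem, $H^*(S;\mathbb Z/2)$ injects into $H^*(S(N);\mathbb Z/2)$, and $\zeta$ is the only nonzero class of degree $r-1$. Since $\binom{r-1}2$ is odd, (T2) gives $Sq^2\zeta=b^*\xi_{r+1}\ne0$. So $\zeta$ is not pulled back from $S^{r-1}$, which proves property 3. ∎

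*Proof of Theorem 5.2(b).* Embed $S$ in $\operatorname{int}W$ as in Lemma 5.3. The immersion of $S$ extends to a local diffeomorphism $h:X\to\mathbb R^k$, where $X$ is a small open disk bundle of $\nu$. By property 2, the points of a tubular neighborhood of $S$ can be written as $(z,w)$, with $z\in X$ and $w$ in the corresponding fiber of $N$. Let $\psi(z)$ be the squared length of $z$ in $\nu$, and put
$$f(z,w)=\psi(z)+\tfrac12|w|^2,\qquad h(z,w)=h(z).$$

After shrinking the neighborhood, extend $f$ and $h$ to $W$. We arrange that the critical points of $f$ outside $S$ are interior and nondegenerate, and that $Dh$ has rank $k$ at each of them. Let $\ell_1,\dots,\ell_m$ be the vertices of a small simplex $T\subset\mathbb R^k$ containing $0$ in its interior. Define
$$u_j=\langle\ell_j,h\rangle-f.$$

If $T$ is small, $\theta$ lies near the critical set of $f$. Near an isolated critical point, $A$ has rank $k$ and $\sum\lambda_jD^2u_j$ is invertible for every $\lambda$ in the standard simplex. So the problem is regular there.

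Near $S$, use $h$ and an orthonormal frame of $N$ as local coordinates. Then
$$\nabla u_j=(\ell_j-\nabla\psi(z),\,-w).$$
In these coordinates $y=(0,-w)$, and $\lambda$ consists of the barycentric coordinates of $\nabla\psi(z)$ in $T$. By Sard's theorem, a small translation of $T$ makes $\nabla\psi:X\to\mathbb R^k$ transverse to all its faces. The problem is now regular. Moreover $S\subset\theta$, we have $\lambda>0$ on $S$, and the normal bundle of $\theta$ restricts to $N$ on $S$.

By the implicit function theorem, every $C^2$-nearby problem has these properties for a nearby copy of $S$. Take such a problem and a fine grid centered at a point of that copy. Suppose that some nodal values give error at most $c\delta$.

Consider the normal sphere bundle of $\theta$ over $S$, with radius $6c\delta$. Its points have $\widehat\lambda>0$ and lie at distance $6c\delta\in(c\delta,\delta)$ from $\theta$. So $\widehat\varphi$ has no zero on it. By Lemma 3.2, $\widehat\varphi$ has degree $\pm1$ on one fiber, and hence on all fibers. This makes $N$ spherically trivial, a contradiction. ∎

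*Remark.* In the constructed problems, Smale's generalized Hessian $\sum\lambda_jD^2u_j|_{\ker Du}$ is negative definite along $S$. The obstruction therefore lies in the stable Pareto critical set [23], among the local optima. It first occurs with four objectives in five variables, where $S$ is a two-sphere and the normal bundle of $\theta$ along it is $TS^2$.

## 6. Conclusions and perspectives

Singular continuation saves $m-1$ dimensions by eliminating the multipliers. We have determined when that saving is compatible with quadratic convergence: for generic regular problems, for all regular problems, and for one problem at a time. Three matters remain outside these results.

### 6.1. First order convergence

The lower bounds of Theorems 3.3 and 3.8 have the optimal order when $n-m$ is even. When $n-m$ is odd, we have not determined whether any scheme converges on all regular problems.

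### 6.2. Explicit equations

The equations of Theorem 3.8(a) can be implemented as they stand. Those of Theorem 3.3(a) come from an extension argument. Closed formulas in terms of Clifford multiplication would be useful.

### 6.3. Other types of algorithm

The schemes of §3 do not depend on $\delta$, and their residual test accepts all of $\mathcal P$. A test that tightens with the mesh is covered only by Theorem 5.2. Choosing different equations in each simplex is covered by none of our lower bounds, but the resulting polytopes then need not agree on common faces.
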